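\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\SC}{\Sigma C}
\newcommand{\tSC}{\widetilde{\Sigma C}}

\title{\LARGE\bf An Elementary Proof of the Characterization of the Gap\\ between Convexity and SOS-Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo proved that all convex polynomials of even degree $d$ in $n$ variables are sos-convex precisely when $n=1$, $d=2$, or $(n,d)=(2,4)$. For forms, the corresponding cases are $n=2$, $d=2$, and $(n,d)=(3,4)$, the last being a later theorem of Ahmadi, Blekherman, and Parrilo. We give a short, self-contained proof of both characterizations that can be checked by hand. The computer-generated counterexamples of the original proof, their semidefinite programming certificates, and the separate construction for higher degrees are replaced by one compactness lemma and two polynomials, with six and seven terms. For convex ternary quartic forms, we obtain the sum of squares decomposition by completing two squares at a minimizer.
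\end{abstract}

\section{Introduction}

\subsection{Nonnegativity and sums of squares}

In 1888, Hilbert~\cite{Hilbert} determined the dimensions and degrees in which every nonnegative polynomial is a sum of squares (sos). These are the univariate polynomials, the quadratics, and the bivariate quartics. The negative half of his theorem is now easy to verify, because sparse examples due to Motzkin, Robinson, Choi, and Lam each need only a few lines; see~\cite{Reznick}. Our aim is to make the convex counterpart of Hilbert's theorem similarly accessible.

\subsection{Convexity and sos-convexity}

Helton and Nie~\cite{HN} called a polynomial \emph{sos-convex} if its Hessian equals $V(x)^TV(x)$ for some polynomial matrix $V$. This property implies convexity and can be tested by semidefinite programming, while testing convexity itself is NP-hard~\cite{AOPT}. Ahmadi and Parrilo found the first convex polynomial that is not sos-convex~\cite{AP12}. They went on to show that the two notions agree exactly in Hilbert's cases~\cite{AP13}.

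The counterexamples of smallest degree and dimension in~\cite{AP13} are a ternary sextic and a quaternary quartic found by computer. The sextic is certified by a $27\times27$ Gram matrix and a separating functional with a $12\times12$ moment matrix. The certificates for the quartic are supplied electronically. Degrees eight and higher require another construction, based on the Motzkin form. One cannot bypass the minimal examples by finding convex forms that are not sos. Such forms exist in many variables~\cite{Saunderson}, but not among quaternary quartics~\cite{ElKhadir} or, by a recent preprint~\cite{MW}, among ternary sextics.

The statement that convex ternary quartic forms are sos-convex was announced in~\cite{AP13} and proved by Ahmadi, Blekherman, and Parrilo in~\cite{ABP}. Their proof uses dimension counts on faces of the cone of convex forms to reduce to a family of five-dimensional faces. These faces are then described through the determinant of a parametric Gram matrix and a discriminant computation.

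\subsection{Contributions and organization of the paper}

We give a new proof of the full characterization, for polynomials and for forms. It uses only linear algebra, calculus, compactness, and the separating hyperplane theorem. In particular, it relies on no result of~\cite{AP13} or~\cite{ABP}, and on neither half of Hilbert's theorem.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:main} states the two theorems. Subsection~\ref{subsec:equal} treats the cases of equality. The new step there is Lemma~\ref{lem:square}, which replaces the analysis of faces in~\cite{ABP}. Subsection~\ref{subsec:strict} treats all other cases. Its main observation is that a counterexample need not be convex to begin with. If we allow ourselves to add large multiples of powers $x_i^d$, then the Hessian form $y^TH(x)y$ has to be examined only where the corresponding products $x_iy_i$ vanish. On this union of coordinate subspaces, both nonnegativity and the failure to be sos can be seen directly.

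\section{Preliminaries}\label{sec:prelims}

\subsection{Background on sums of squares}

All polynomials have real coefficients. A \emph{form} is a homogeneous polynomial, and a polynomial is \emph{psd} if it is nonnegative at all real points. We write $e_1,e_2,\ldots$ for the standard basis vectors. For a finite-dimensional space $E$ of real functions on a set $S$, let $\Sigma(E)$ be the convex cone of sums of squares of elements of $E$. The following fact is standard.

\begin{lemma}\label{lem:closed}
The cone $\Sigma(E)$ is closed under pointwise limits of sequences.
\end{lemma}

\begin{proof}
By diagonalizing a Gram matrix, we can write each member of $\Sigma(E)$ as a sum of $N=\dim E$ squares. Choose a finite subset of $S$ on which no nonzero element of $E$ vanishes identically. The maximum absolute value on this subset is a norm on $E$. If $\sum_{j=1}^Nq_{j,\nu}^2$ converges pointwise as $\nu\to\infty$, then the $q_{j,\nu}$ are bounded in this norm. Along a subsequence they converge to some $q_j\in E$, and the limit function is $\sum_jq_j^2$.
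\end{proof}

\subsection{Background on convexity and sos-convexity}

For a polynomial $p$ with Hessian $H_p$, we put
\[
h_p(x,y):=y^TH_p(x)y.
\]
Thus $\frac12h_p(x,y)$ is the coefficient of $t^2$ in $p(x+ty)$, and $p$ is convex if and only if $h_p$ is psd.

\begin{definition}
The polynomial $p$ is \emph{sos-convex} if $h_p$ is a sum of squares of polynomials in $(x,y)$.
\end{definition}

Throughout, $d$ is a positive even integer. Suppose that $\deg p\le d$ and $h_p=\sum_jq_j^2$. Each $q_j$ vanishes at $y=0$, and terms of highest degree in $x$, or in $y$, cannot cancel in a sum of squares. Hence sos-convexity of $p$ amounts to an identity
\begin{equation}\label{eq:V}
h_p(x,y)=\|V(x)y\|^2,\qquad V\text{ a matrix of polynomials of degree at most }\tfrac d2-1.
\end{equation}
Convexity and sos-convexity are both preserved by linear changes of coordinates and by setting a variable equal to a constant.

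If $f$ is a form of degree $d$, then $h_f(x,x)=d(d-1)f(x)$. Moreover, $h_f$ is homogeneous in $x$ and in $y$ separately, so it is psd as soon as it is nonnegative on the \emph{bi-sphere} $\|x\|=\|y\|=1$. For $d\ge4$, the form $r(x):=\|x\|^d$ has
\begin{equation}\label{eq:r}
h_r(x,y)=d\|x\|^{d-2}\|y\|^2+d(d-2)\|x\|^{d-4}(x^Ty)^2,
\end{equation}
which is sos and is positive on the bi-sphere.

As in~\cite{AP13}, $\tC_{n,d}$ and $\tSC_{n,d}$ denote the cones of convex and of sos-convex polynomials in $n$ variables of degree at most $d$. The corresponding cones of forms of degree $d$ are $C_{n,d}$ and $\SC_{n,d}$.

\section{Characterization of the gap}\label{sec:main}

The rest of the paper proves the following two theorems.

\begin{theorem}[Ahmadi and Parrilo~\cite{AP13}]\label{thm:polys}
Let $n\ge1$. The equality $\tSC_{n,d}=\tC_{n,d}$ holds exactly when $n=1$, $d=2$, or $(n,d)=(2,4)$.
\end{theorem}

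\begin{theorem}[Ahmadi and Parrilo~\cite{AP13}; Ahmadi, Blekherman, and Parrilo~\cite{ABP}]\label{thm:forms}
Let $n\ge2$. The equality $\SC_{n,d}=C_{n,d}$ holds exactly when $n=2$, $d=2$, or $(n,d)=(3,4)$.
\end{theorem}

\begin{remark} {\bf Polynomials versus forms.}
Homogenization can destroy convexity, so neither theorem is a restatement of the other. Each of our counterexamples will nevertheless serve for both. Subsection~\ref{subsubsec:ternary} is needed only for Theorem~\ref{thm:forms}.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:polys} and~\ref{thm:forms}: cases of equality}\label{subsec:equal}

\subsubsection{The cases covered by the biform theorem}

Following~\cite{AP13}, we deduce all cases of equality but one from the classical biform theorem; see~\cite{CLR}. For completeness we include a proof. It is the usual operator argument for the truncated matrix moment problem; see, e.g.,~\cite{Zag}.

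\begin{theorem}[Biform theorem]\label{thm:biform}
Let $b(u,v)$ be a psd polynomial that is homogeneous of degree $2k$ in $u\in\R^2$ and homogeneous of degree two in $v\in\R^m$. Then $b$ is sos.
\end{theorem}

\begin{proof}
Set $u=(t,1)$, and let $E$ be the span of the monomials $t^iv_j$ with $0\le i\le k$. Then $b$ is a linear combination of products of two elements of $E$. It suffices to show that $b\in\Sigma(E)$, since we can then homogenize in $u$.

If $b\notin\Sigma(E)$, Lemma~\ref{lem:closed} and separation give a linear functional $L$ with $L(b)<0$ and $L(q^2)\ge0$ for all $q\in E$. After adding to $L$ a small multiple of integration over the unit cube, we may assume that $\langle p,q\rangle:=L(pq)$ is an inner product on $E$.

Let $E'\subset E$ consist of the elements of degree less than $k$ in $t$. We have $\langle tp,q\rangle=\langle p,tq\rangle$ for $p,q\in E'$. Therefore multiplication by $t$, as a map $E'\to E$, extends to a self-adjoint operator $M$ on $E$. (In an orthonormal basis of $E$ that extends one of $E'$, complete the prescribed columns to a symmetric matrix.) Let $w_\nu$ be an orthonormal eigenbasis of $M$, with eigenvalues $\theta_\nu$. For $0\le i\le k$,
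\[
\langle t^iv_j,w_\nu\rangle=\langle M^iv_j,w_\nu\rangle=\theta_\nu^i\langle v_j,w_\nu\rangle.
\]
So $\langle q,w_\nu\rangle=q(z_\nu)$ for all $q\in E$, where $z_\nu:=(\theta_\nu,\langle v_1,w_\nu\rangle,\ldots,\langle v_m,w_\nu\rangle)$. Parseval's identity now reads $L(pq)=\sum_\nu p(z_\nu)q(z_\nu)$. By linearity $L(b)=\sum_\nu b(z_\nu)\ge0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:easy}
A convex polynomial $p$ is sos-convex if it is quadratic, univariate, a form in two variables, or a polynomial of degree at most four in two variables.
\end{corollary}

\begin{proof}
If $p$ is quadratic, then $h_p$ is a psd quadratic form in $y$. If $p$ is a form in two variables, apply Theorem~\ref{thm:biform} to $h_p$ with $(u,v)=(x,y)$. If $p$ is univariate, do the same after homogenizing $h_p$ in $x$. In the last case, homogenize $h_p$ to degree two in $x$, and apply the theorem with $u=y$ and $v=(x_1,x_2,x_3)$.
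\end{proof}

\subsubsection{Ternary quartic forms}\label{subsubsec:ternary}

We will reduce this case to the next lemma. Its proof reads a certificate off a global minimizer and uses a change of sign, two devices familiar from trust region problems; see, e.g.,~\cite{BT}.

\begin{lemma}\label{lem:square}
Let $q$ be a quadratic form on $\R^3$ with $q(t,0)\ge0$ for all $t\in\R^2$. Suppose that
\begin{equation}\label{eq:F}
F(s,t):=\sum_{i=1}^2(s_i^2-t_i^2)^2+q(s,1)-\tfrac13q(t,0)
\end{equation}
is nonnegative for all $s,t\in\R^2$. Then $F\in\Sigma(E)$, where $E$ is spanned by $1$ and by $s_i$, $t_i$, $s_i^2-t_i^2$ for $i=1,2$.
\end{lemma}

\begin{proof}
For $q^*=3x_1^2+3x_2^2+2x_3^2$, the polynomial (\ref{eq:F}) equals $\sum_i(s_i^2-t_i^2+1)^2+\|s\|^2+\|t\|^2$. By Lemma~\ref{lem:closed}, it is enough to treat $(1-\epsilon)q+\epsilon q^*$ for $0<\epsilon<1$. We may therefore assume that the coefficients $q_{11},q_{22}$ of $x_1^2,x_2^2$ in $q$ are positive, and that $F$ attains its minimum $\mu\ge0$ at some point $(\sigma,\tau)$. Both coordinates of $\tau$ are nonzero, because $\tau_i=0$ would give $\partial^2F/\partial t_i^2=-4\sigma_i^2-\frac23q_{ii}<0$ at the minimizer.

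Put $\lambda_i:=\tau_i^2-\sigma_i^2$. The difference $F-\sum_i(s_i^2-t_i^2+\lambda_i)^2$ has value $\mu$ and zero gradient at $(\sigma,\tau)$. It is the sum of a polynomial in $s$ of degree at most two and the quadratic form
\[
B(t):=2\lambda_1t_1^2+2\lambda_2t_2^2-\tfrac13q(t,0).
\]
Hence $\tau$ lies in the kernel of $B$, and there is a quadratic form $A$ such that
\begin{equation}\label{eq:decomp}
F(s,t)-\mu=\sum_{i=1}^2(s_i^2-t_i^2+\lambda_i)^2+A(s-\sigma)+B(t).
\end{equation}
The left side is psd. It remains to show that $A$ and $B$ are psd.

Let $\tau':=(\tau_1,-\tau_2)$. Evaluating (\ref{eq:decomp}) at $(\sigma,\tau')$ gives $B(\tau')\ge0$. Since $\tau,\tau'$ is a basis of $\R^2$ and $\tau$ is in the kernel, $B$ is psd. In particular $2\lambda_i\ge\frac13q_{ii}>0$.

If $\sigma=0$, then (\ref{eq:decomp}) at $t=\tau$ gives $s_1^4+s_2^4+A(s)\ge0$, and taking $s$ small shows that $A$ is psd. If $\sigma\ne0$, consider the conic
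\[
\frac{s_1^2+\lambda_1}{\tau_1^2}=\frac{s_2^2+\lambda_2}{\tau_2^2},
\]
which passes through $\sigma$. At any real point $s$ of the conic, the common value of the two sides is positive, say $\theta^2$. Evaluating (\ref{eq:decomp}) at $(s,\theta\tau)$ then gives $A(s-\sigma)\ge0$. Now $\sigma+\rho w$ lies on the conic when
\[
2\rho\Big(\frac{\sigma_1w_1}{\tau_1^2}-\frac{\sigma_2w_2}{\tau_2^2}\Big)+\rho^2\Big(\frac{w_1^2}{\tau_1^2}-\frac{w_2^2}{\tau_2^2}\Big)=0.
\]
For every $w\in\R^2$ outside at most three lines, this equation has a real root $\rho\ne0$, and so $A(w)\ge0$. By continuity $A$ is psd.
\end{proof}

The reduction below, up to the disappearance of five monomials, is also the starting point of~\cite{ABP}. The observation on convex forms with a zero is due to Reznick~\cite{Blenders}.

\begin{theorem}\label{thm:ternary}
Every convex ternary quartic form is sos-convex.
\end{theorem}

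\begin{proof}
Let $f\in C_{3,4}$, and let $c\ge0$ be the minimum of $h_f/h_r$ on the bi-sphere. Then $f-cr$ is convex, and by (\ref{eq:r}) it suffices to show that it is sos-convex. So we may assume that $h_f(u,v)=0$ for some nonzero $u,v$.

Suppose that $f(w)=0$ for some $w\ne0$. Then $f(x+tw)\le\frac12f(2x)+\frac12f(2tw)=8f(x)$. A convex function of $t\in\R$ that is bounded above is constant. Hence, in suitable coordinates, $f$ is a form in two variables, and Corollary~\ref{cor:easy} applies.

Otherwise $12f(x)=h_f(x,x)>0$ for all $x\ne0$, so $u$ and $v$ are independent. After rescaling them and changing coordinates, we have $u=e_1$, $v=e_2$, and $f(e_1)=f(e_2)=1$. Since $f$ is a quartic form, the $(j,k)$ entry of $H_f(e_i)$ is the constant $\frac12\partial_i^2\partial_j\partial_kf$. Thus $\partial_1^2\partial_2^2f=0$, which gives a zero diagonal entry in each of the positive semidefinite matrices $H_f(e_1)$ and $H_f(e_2)$. The corresponding rows must vanish, so no monomial of $f$ is divisible by $x_1^2x_2$ or $x_1x_2^2$. Substitutions $x_i\mapsto x_i+c_ix_3$ for $i=1,2$ remove $x_1^3x_3$ and $x_2^3x_3$ as well. We arrive at
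\[
f=x_1^4+x_2^4+x_3^2\,q(x)
\]
for a quadratic form $q$. Extracting the coefficient of $t^2$ in $f(x+ty)$ gives
\[
h_f(x,y)=12x_1^2y_1^2+12x_2^2y_2^2+3q(y_3x+x_3y)-q(y_3x-x_3y).
\]
For $s,t\in\R^2$, and with $F$ as in (\ref{eq:F}), it follows that
\[
h_f\big((t,0),e_3\big)=2q(t,0),\qquad h_f\big((s+t,1),(s-t,1)\big)=12F(s,t).
\]
So Lemma~\ref{lem:square} applies. At $x=(s+t,1)$, $y=(s-t,1)$, the functions $1$, $s_i$, $t_i$, $s_i^2-t_i^2$ are the values of the bilinear forms
\[
x_3y_3,\qquad\tfrac12(x_iy_3+x_3y_i),\qquad\tfrac12(x_iy_3-x_3y_i),\qquad x_iy_i.
\]
Therefore $h_f$ agrees with a sum of squares of bilinear forms when $x_3=y_3=1$. By homogeneity the two agree when $x_3y_3\ne0$, and hence everywhere.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:polys} and~\ref{thm:forms}: cases of strict inclusion}\label{subsec:strict}

\subsubsection{Reduction to coordinate subspaces}

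The compactness argument in the next lemma is that of Finsler's lemma~\cite{Finsler}. Its closest precedent here is~\cite[Thm.~5.10]{AP13}, where a large convex form is added without changing one diagonal entry of the Hessian; see also~\cite{AOPT,NS} for related quartic examples in six variables. A diagonal entry has degree $d-2$, so by Hilbert's theorem it cannot detect the minimal cases. We keep $h_p$ unchanged on a union of subspaces instead.

\begin{lemma}\label{lem:convexify}
Let $d\ge4$, and let $g$ be a form of degree $d$ in $n+1$ variables. Put $p:=g(x_1,\ldots,x_n,1)$. Let $I\subseteq\{1,\ldots,n\}$ and $J:=I\cup\{n+1\}$, and assume the following.
\begin{description}
\item[R1:] $h_g(x,y)\ge0$ whenever $x_iy_i=0$ for all $i\in J$.
\item[R2:] No identity of the form (\ref{eq:V}) holds for $h_p$ on the set
\[
Z:=\{(x,y)\in\R^n\times\R^n\ |\ x_iy_i=0\text{ for all }i\in I\}.
\]
\end{description}
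Then there exist $\epsilon,\gamma>0$ such that the form and the polynomial
\[
f:=g+\epsilon\|x\|^d+\gamma\sum_{i\in J}x_i^d,\qquad\tilde f:=f(x_1,\ldots,x_n,1)
\]
both have degree $d$ and are convex but not sos-convex.
\end{lemma}

\begin{proof}
Let $\tilde r:=r(x_1,\ldots,x_n,1)$. The Hessian form of $x_i^d$ is $d(d-1)x_i^{d-2}y_i^2$, which is psd and vanishes exactly when $x_iy_i=0$. So for every $\gamma$,
\[
h_{\tilde f}=h_p+\epsilon h_{\tilde r}\quad\text{on }Z.
\]
Let $E$ be the space of functions on $Z$ spanned by the monomials $x^\alpha y_j$ with $|\alpha|\le\frac d2-1$. Requirement {\bf R2} says that $h_p|_Z\notin\Sigma(E)$. By Lemma~\ref{lem:closed}, we can fix $\epsilon>0$ with $(h_p+\epsilon h_{\tilde r})|_Z\notin\Sigma(E)$. Then $\tilde f$ is not sos-convex for any $\gamma$, and so neither is $f$.

Now let $K$ be the compact subset of the bi-sphere on which $h_g+\epsilon h_r\le0$. By {\bf R1} and (\ref{eq:r}), the sum $\sum_{i\in J}x_i^{d-2}y_i^2$ has no zero in $K$, so it is bounded below on $K$ by a positive constant. For large $\gamma$, therefore, $h_f$ is positive on $K$. It is positive on the rest of the bi-sphere by the definition of $K$. Hence $f$ is convex and positive definite, and $\tilde f$ is convex of degree $d$.
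\end{proof}

To verify {\bf R2}, we use zeros of $h_p$ to force linear relations on $V$, in the tradition of Hilbert~\cite{Hilbert} and Choi~\cite{Choi}. That reducible varieties can carry such obstructions is known from~\cite{BSV}.

\subsubsection{Convex but not sos-convex polynomials/forms of degree four}

\begin{theorem}\label{thm:quartic}
$\tSC_{3,4}\ne\tC_{3,4}$ and $\SC_{4,4}\ne C_{4,4}$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:convexify} with $I=\{1,2,3\}$ to
\[
g=(x_1^2+x_2^2)(x_3^2+x_4^2)+x_1x_2(2x_3x_4+x_4^2).
\]
This form is psd, since $|x_1x_2|\le\frac12(x_1^2+x_2^2)$ and $|2x_3x_4+x_4^2|\le2(x_3^2+x_4^2)$.

To check {\bf R1}, let $x_iy_i=0$ for all $i$. Then $(x_i+ty_i)^2=x_i^2+t^2y_i^2$, and the coefficient of $t^2$ in $g(x+ty)$ is
\begin{equation}\label{eq:quartic}
\begin{aligned}
\tfrac12h_g={}&(x_1y_3+x_4y_2)^2+(x_2y_3+x_4y_1)^2+(x_1y_4+x_3y_2)^2+(x_2y_4+x_3y_1)^2\\
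&+x_1x_2(2y_3y_4+y_4^2)+y_1y_2(2x_3x_4+x_4^2).
\end{aligned}
\end{equation}
If $x_1x_2\ne0$, then $y_1=y_2=0$ and (\ref{eq:quartic}) equals $g(x_1,x_2,y_3,y_4)\ge0$. If $y_1y_2\ne0$, it similarly equals $g(y_1,y_2,x_3,x_4)\ge0$. Otherwise only the four squares remain.

To check {\bf R2}, set $x_3=0$, $x_4=1$, and $y_4=0$ in (\ref{eq:quartic}). At the points of $Z$ with $x_3=0$, we get
\begin{equation}\label{eq:quartic.small}
\tfrac12h_p=(x_1y_3+y_2)^2+(x_2y_3+y_1)^2+y_1y_2.
\end{equation}
Suppose that $\frac12h_p=\|V(x)y\|^2$ on $Z$, with $V$ affine in $x$. For every real $t$, the point $(x,y)=(te_1,e_3-te_2)$ lies in $Z$ and is a zero of (\ref{eq:quartic.small}). Hence $V(te_1)e_3=tV(te_1)e_2$. The left side has no $t^2$ term, so neither does the right. This gives the first of the identities
\[
V(te_1)e_3=tV(0)e_2,\qquad V(te_2)e_3=tV(0)e_1,
\]
and the second follows by exchanging the indices $1$ and $2$. Since $V$ is affine, we conclude that
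\[
V(e_1+e_2)\,e_3=V(0)\,(e_1+e_2).
\]
But $(e_1+e_2,e_3)$ and $(0,e_1+e_2)$ both lie in $Z$, and by (\ref{eq:quartic.small}) the two sides have squared norms $2$ and $3$. This is a contradiction.
\end{proof}

\subsubsection{All higher degrees and dimensions}

A single sextic handles every remaining degree.

\begin{theorem}\label{thm:sextic}
For every even $d\ge6$, we have $\tSC_{2,d}\ne\tC_{2,d}$ and $\SC_{3,d}\ne C_{3,d}$.
\end{theorem}

\begin{proof}
Let $p=p_6+p_4+p_2$, where
\[
p_6=x_1^6+6x_1^5x_2+15x_1^4x_2^2,\qquad p_4=5x_1^4+10x_1^3x_2+10x_2^4,\qquad p_2=15x_1^2.
\]
The forms $p_6$ and $p_4$ are psd, because
\[
p_6=x_1^4\big((x_1+3x_2)^2+6x_2^2\big),\qquad p_4=5(x_1^2+x_1x_2-x_2^2)^2+5x_2^2(x_1+x_2)^2.
\]
We apply Lemma~\ref{lem:convexify} with $I=\{2\}$ to $g=x_3^{d-6}p_6+x_3^{d-4}p_4+x_3^{d-2}p_2$. The set $Z$ is the union of the hyperplanes $x_2=0$ and $y_2=0$. On these, $h_p$ is determined by
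\begin{align}
\tfrac1{30}h_p\big((x_1,0),y\big)&=\big((x_1^2+1)y_1+x_1^2y_2\big)^2,\label{eq:sextic.a}\\
\tfrac1{30}h_p(x,e_1)&=(x_1^2+1)^2+(4x_1^3+2x_1)x_2+6x_1^2x_2^2.\label{eq:sextic.b}
\end{align}
The right side of (\ref{eq:sextic.b}) equals $(x_1^2+2x_1x_2)^2+(1+x_1x_2)^2+x_1^2x_2^2+2x_1^2$. So $h_p\ge0$ on $Z$.

To check {\bf R1}, let $x_2y_2=x_3y_3=0$. If $x_3\ne0$, then $y_3=0$ and
\[
h_g(x,y)=x_3^{d-2}\,h_p\big((x_1/x_3,x_2/x_3),(y_1,y_2)\big)\ge0.
\]
Letting $x_3\to0$ covers the case $x_3=y_3=0$. Finally, let $x_3=0$ and let $y_3$ be arbitrary. Since $g$ is even in $x_3$,
\[
h_g(x,y)=h_g\big(x,(y_1,y_2,0)\big)+2y_3^2\,c(x_1,x_2),
\]
where $c$ is the coefficient of $x_3^2$ in $g$. This coefficient is $p_4$ if $d=6$, $p_6$ if $d=8$, and zero otherwise. So both terms are nonnegative.

To check {\bf R2}, suppose that $\frac1{30}h_p=\sum_j\big(a_j(x)y_1+b_j(x)y_2\big)^2$ on $Z$, for polynomials $a_j,b_j$. The expression (\ref{eq:sextic.a}) vanishes at $y=(x_1^2,-x_1^2-1)$. Hence
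\[
x_1^2\,a_j(x_1,0)=(x_1^2+1)\,b_j(x_1,0)
\]
for all real $x_1$, and therefore as polynomials. So every $a_j$ vanishes at the complex point $(\mathrm i,0)$, where $\mathrm i^2=-1$. The gradient of $\sum_ja_j^2$ must then vanish there too. But taking $y=e_1$ shows that $\sum_ja_j^2$ is the polynomial (\ref{eq:sextic.b}), whose $x_2$-derivative at $(\mathrm i,0)$ is $4\mathrm i^3+2\mathrm i=-2\mathrm i$. This is a contradiction.
\end{proof}

It remains to add variables. If $f(x_1,\ldots,x_m)$ is convex but not sos-convex, then so is $f+x_{m+1}^d$, since setting $x_{m+1}=0$ recovers $f$. Theorem~\ref{thm:quartic} thus gives strict inclusion in degree four for polynomials in $n\ge3$ variables and forms in $n\ge4$ variables. Theorem~\ref{thm:sextic} gives it in every even degree $d\ge6$ for polynomials in $n\ge2$ variables and forms in $n\ge3$ variables. These are exactly the cases not covered by Corollary~\ref{cor:easy} and Theorem~\ref{thm:ternary}. The proofs of Theorems~\ref{thm:polys} and~\ref{thm:forms} are complete.

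\section{Concluding remarks and an open problem}

Our counterexamples are explicit up to the constants in Lemma~\ref{lem:convexify}: any sufficiently small $\epsilon$ works, together with any $\gamma$ that is sufficiently large in terms of $\epsilon$. The higher degree examples of~\cite{AP13} involve two constants in the same way, while its minimal examples have specified rational coefficients. The characterization does not depend on knowing such values, and we have not computed them.

We have obtained Hilbert's list of cases without using Hilbert's theorem. Ahmadi and Parrilo asked whether the coincidence of the two lists has a common explanation, and our proof leaves this open. Lemma~\ref{lem:convexify} suggests a concrete version of the question: can one turn an arbitrary psd form that is not sos into a form satisfying {\bf R1} and {\bf R2}, with the same degree and number of variables?

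\begin{thebibliography}{99}

\bibitem{ABP}
A.~A. Ahmadi, G.~Blekherman, and P.~A. Parrilo.
Convex ternary quartics are sos-convex.
arXiv:2404.14440, 2024.

\bibitem{AOPT}
A.~A. Ahmadi, A.~Olshevsky, P.~A. Parrilo, and J.~N. Tsitsiklis.
NP-hardness of deciding convexity of quartic polynomials and related problems.
{\em Mathematical Programming}, 137:453--476, 2013.

\bibitem{AP12}
A.~A. Ahmadi and P.~A. Parrilo.
A convex polynomial that is not sos-convex.
{\em Mathematical Programming}, 135:275--292, 2012.

\bibitem{AP13}
A.~A. Ahmadi and P.~A. Parrilo.
A complete characterization of the gap between convexity and sos-convexity.
{\em SIAM Journal on Optimization}, 23(2):811--833, 2013. arXiv:1111.4587.

\bibitem{BT}
A.~Ben-Tal and M.~Teboulle.
Hidden convexity in some nonconvex quadratically constrained quadratic programming.
{\em Mathematical Programming}, 72:51--63, 1996.

\bibitem{BSV}
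G.~Blekherman, R.~Sinn, and M.~Velasco.
Do sums of squares dream of free resolutions?
{\em SIAM Journal on Applied Algebra and Geometry}, 1:175--199, 2017.

\bibitem{Choi}
M.~D. Choi.
Positive semidefinite biquadratic forms.
{\em Linear Algebra and its Applications}, 12:95--100, 1975.

\bibitem{CLR}
M.~D. Choi, T.-Y. Lam, and B.~Reznick.
Real zeros of positive semidefinite forms.~I.
{\em Math. Z.}, 171(1):1--26, 1980.

\bibitem{ElKhadir}
B.~El Khadir.
On sum of squares representation of convex forms and generalized Cauchy--Schwarz inequalities.
arXiv:1909.07546, 2019.

\bibitem{Finsler}
P.~Finsler.
\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen.
{\em Comment. Math. Helv.}, 9:188--192, 1937.

\bibitem{HN}
J.~W. Helton and J.~Nie.
Semidefinite representation of convex sets.
{\em Mathematical Programming}, 122:21--64, 2010.

\bibitem{Hilbert}
D.~Hilbert.
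\"Uber die Darstellung definiter Formen als Summe von Formenquadraten.
{\em Math. Ann.}, 32:342--350, 1888.

\bibitem{MW}
Y.~Mao and J.~Wang.
Every convex ternary sextic is a sum of squares.
arXiv:2612.18636, 2026.

\bibitem{NS}
S.~Naskar and S.~K. Singh.
Convexity and sos-convexity of sum of separable and biquadratic quartic polynomials and optimization.
arXiv:2607.23476, 2026.

\bibitem{Reznick}
B.~Reznick.
Some concrete aspects of Hilbert's 17th problem.
{\em Contemporary Mathematics}, 253:251--272, 2000.

\bibitem{Blenders}
B.~Reznick.
Blenders.
arXiv:1008.4533, 2010.

\bibitem{Saunderson}
J.~Saunderson.
A convex form that is not a sum of squares.
{\em Mathematics of Operations Research}, 48(1):569--582, 2023.

\bibitem{Zag}
S.~M. Zagorodnyuk.
A description of all solutions of the matrix Hamburger moment problem in a general case.
arXiv:0910.3863, 2009.

\end{thebibliography}

\end{document}
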